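# A Sharp Threshold for False Clusters in DBSCAN

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when DBSCAN returns false clusters, and how many. Take $n$ i.i.d. samples from a density $f$ on a manifold of dimension $d\ge2$, and tune DBSCAN to a regular level $\lambda$. We identify a critical value $k_*\asymp n^{2/(d+2)}(\log n)^{d/(d+2)}$ of minPts. If minPts $\sim ck_*$ with $c>1$, then with high probability DBSCAN returns exactly one cluster per component of $\{f\ge\lambda\}$. If $0<c<1$, it returns $n^{\frac{d-1}{d+2}(1-c^{1+2/d})+o(1)}$ extra clusters. The constant in $k_*$ comes from a minimum energy problem, which we solve exactly for $d=2$. The count extends to boundaries with any exponent $\beta>0$. As a consequence, the minPts that minimizes the Hausdorff error at a regular level gives no false clusters when $d\ge3$, and polynomially many when $d=2$. Finally, we find the smallest order of the level gap with which a second run of DBSCAN removes the false clusters.

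## 1. Introduction

DBSCAN (Ester et al., 1996) has two parameters, $k=\text{minPts}$ and a radius $\varepsilon$. A sample is a *core-point* if its $\varepsilon$-ball holds at least $k$ samples. Core-points within $\varepsilon$ of each other are linked, and each linked group, together with the samples within $\varepsilon$ of it, forms a cluster.

Jiang (2017) proved that each connected component of a level set $\{f\ge\lambda\}$ on a manifold is close in Hausdorff distance to one of these clusters. His argument leaves room for additional, *false* clusters, so he runs DBSCAN again with a larger radius and merges whatever the second run connects. We ask whether the second run has anything to remove. For which parameters does the original algorithm produce false clusters, and how many does it produce?

The answer depends on two lengths. One is $\varepsilon$. The other is the distance $w$ by which sampling noise pushes the outermost core-points beyond the level set. We show that false clusters appear when $w/\varepsilon$ exceeds a constant $\kappa_d$ and are absent when it is smaller. This constant depends only on the dimension, with $\kappa_2=0.9545\ldots$ and $\kappa_d\to1$. We also obtain the exact exponent of the number of false clusters.

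Earlier work gives sufficient conditions for removing false clusters. Maier et al. (2009) discard small components. Kpotufe and von Luxburg (2011), Sriperumbudur and Steinwart (2012) and Chaudhuri et al. (2014) compare two density levels. Wang et al. (2019) control spurious splits in a DBSCAN cluster tree, and Jang and Jiang (2019) enlarge the linking radius. To our knowledge, neither a lower bound on the number of false clusters at a level set boundary nor the threshold for their disappearance was known.

For smooth kernels, Biau et al. (2007) estimate the number of clusters without pruning, and Mammen et al. (1992) count spurious modes in one dimension. These works use derivatives of the density estimate. The ball counts used by DBSCAN are not differentiable, and the linking radius enters our answer directly.

Our view of the local fluctuations comes from the functional laws of the logarithm of Deheuvels and Mason (1992) and Mason (2004). The duality between such fluctuations and minimum energy measures is familiar for Gaussian fields (Adler et al., 2014). The obstacle here is that disconnection is a nonconvex event, since a false cluster can have any shape. We show that the cheapest false cluster has a core of negligible diameter, which reduces the problem to a convex one. This parallels the role of isolated vertices in random geometric graphs (Penrose, 2003).

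## 2. Overview

- Section 3 gives the assumptions and the supporting bounds, which are proved in the appendix.
- Section 4 defines $\kappa_d$, finds the cheapest fluctuation that isolates a cluster (Lemma 6), and evaluates the constant (Proposition 1).
- Section 5 counts the false clusters (Theorem 1) and derives the threshold (Corollary 1).
- Section 6 computes the Hausdorff error (Theorem 2) and compares its minimizer with the threshold (Corollary 3).
- Section 7 treats the second run of DBSCAN (Theorem 3).
- Section 8 covers densities on $\mathbb R^D$.

## 3. Manifold Setting

### 3.1 Setup

**Assumption 1.** $M\subset\mathbb R^D$ is a smooth compact submanifold without boundary, of dimension $d\ge2$. The sample $X$ consists of $n$ i.i.d. points with a continuous density $f$ with respect to the volume on $M$.

Let $N(x)=|X\cap B(x,\varepsilon)|$, where balls are closed and Euclidean. Let $G(k,\varepsilon)$ be the graph on the core-points that joins points at distance at most $\varepsilon$. The clusters of DBSCAN correspond bijectively to the components of this graph (Jiang, 2017, Lemma 2).

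Fix $\lambda>0$, put $L=\{f\ge\lambda\}$, and let $J$ be the number of components of $L$. We study
$$F=(\text{number of clusters}-J)_+ .$$
The parameters $k,\varepsilon$ depend on $n$, while $M,f,\lambda$ are fixed. We write *w.h.p.* for "with probability tending to one".

### 3.2 Level-Set Conditions and Parameter Settings

With $v_d$ the volume of the unit ball of $\mathbb R^d$, DBSCAN targets the level $\lambda_n=k/(nv_d\varepsilon^d)$.

**Assumption 2.** We have $k/\log n\to\infty$, $k/n\to0$ and $\lambda_n\to\lambda$. There is $\psi\in C^2(M)$ with $L=\{\psi\ge0\}$, such that $\Gamma=\{\psi=0\}$ is nonempty and $\gamma:=\min_\Gamma|\nabla\psi|>0$. One of the following holds.

- **(R) Regular level.** $\{f=\lambda\}=\Gamma$ and $f=\lambda+\psi$ near $\Gamma$. Put $t_n=\lambda-\lambda_n$ and $g=\gamma/\lambda$.
- **(B) Boundary exponent $\beta>0$.** $f=\lambda-|\psi|^\beta$ at the points near $\Gamma$ with $\psi<0$. Moreover $\lambda_n=\lambda-t_n^\beta$ with $t_n>0$, and
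$$\varepsilon+(\log n/k)^{1/(2\beta)}=o(t_n),\qquad k\varepsilon^4=O(1).$$
Put $g=\beta t_n^{\beta-1}\gamma/\lambda$.

Case (R) says that $f$ is $C^2$ near $\{f=\lambda\}$ with nonzero gradient. Case (B) accommodates the lowered level used by Jiang (2017); see Corollary 2.

Define
$$a=g\varepsilon\sqrt k,\qquad b=\sqrt{\log n},\qquad m=\varepsilon^{1-d}(1+1/a).$$
Here $a$ is the change in $\mathbb EN$ over one radius, measured in standard deviations, where the boundary is flattest. Up to constants, $m$ is the number of $\varepsilon$-balls needed to cover the region where $\mathbb EN$ is within one standard deviation of $k$. Passing to subsequences, we assume throughout that
$$a/b\to\alpha\in[0,\infty],\qquad \log m/\log n\to\theta\in[0,1].$$
If $\alpha<\infty$, then $\varepsilon$ is polynomially small in both cases, so $\theta>0$.

### 3.3 Supporting Bounds

Split the normalized count into drift and noise:
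$$Y=\frac{N-k}{\sqrt k}=\Delta+Z,\qquad \Delta=\frac{\mathbb EN-k}{\sqrt k},\qquad Z=\frac{N-\mathbb EN}{\sqrt k}.$$
A sample is a core-point exactly when $Y\ge0$ there. Put
$$\Psi=\frac{\psi+t_n}{\gamma\varepsilon},\qquad W_R=\{x\in M: a|\Psi(x)|\le R(a+b)\}.$$
For fixed $R\ge1$, the layer $W_R$ converges to $\Gamma$ and has thickness of order $\varepsilon(1+b/a)$. Hence, for fixed $\eta>0$, it has an $\eta\varepsilon$-net of size $O(bm)=n^{\theta+o(1)}$.

For $x\in W_R$, identify $T_xM$ isometrically with $\mathbb R^d$ so that $e_1$ points along $\nabla\psi(x)$. Write $x[y]=\exp_x(\varepsilon y)$. On $\mathbb R^d$ define
$$K(y)=\frac{\operatorname{vol}(B(0,1)\cap B(y,1))}{v_d},\qquad V=1-K,\qquad K_y=K(\cdot-y).$$
Since $M$ is smooth and compact, normal coordinates at scale $\varepsilon$ distort Euclidean distances and volumes by factors $1+O(\varepsilon^2)$. In particular, uniformly over $x\in W_R$ and bounded $y,y'$,
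$$\Psi(x[y])=\Psi(x)+\frac{|\nabla\psi(x)|}{\gamma}\,y_1+o(1),\tag{1}$$
$$\operatorname{vol}\big(M\cap B(x[y],\varepsilon)\cap B(x[y'],\varepsilon)\big)=v_d\varepsilon^d\big(K(y-y')+o(1)\big).\tag{2}$$

**Lemma 1 (Drift).** For every fixed $R$, $\Delta=a\Psi+o(a+b)$ uniformly on $W_R$. If $R$ is large enough, then eventually $\operatorname{sign}(\Psi)\Delta\ge R(a+b)/2$ outside $W_R$.

**Lemma 2 (Noise).** There are a constant $c_0$ and a Poisson process $X'$ of intensity $nf$, coupled with $X$, such that the following hold w.h.p. for every fixed $\eta\in(0,1)$.

1. $|Z|\le c_0b$ on $M$, and $|Z(x)-Z(x')|\le c_0\sqrt\eta\,b$ whenever $|x-x'|\le\eta\varepsilon$.
2. Every point of $\{f\ge\lambda/2\}$ is within $\eta\varepsilon$ of a sample.
3. $|Z-Z'|\le\eta b$ on $M$, where $Z'$ is the noise computed from $X'$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. Thus $\langle u,K_y\rangle=u(y)$ and $\sup|u|\le\|u\|$. A *profile* is a nonzero finite sum $u=\sum_jt_jK_{y_j}$ with distinct centers $y_j\in B(0,4)$. Its squared norm is $\sum_{i,j}t_it_jK(y_i-y_j)$.

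**Lemma 3 (Moderate deviations).** Fix a profile $u=\sum_jt_jK_{y_j}$ and $R,r,\eta>0$. Uniformly in $x\in W_R$,
$$\mathbb P\Big(\sum_jt_jZ'(x[y_j])\ge rb\Big)\le n^{-r^2/(2\|u\|^2)+o(1)},$$
$$\mathbb P\Big(\max_j|Z'(x[y_j])/b-u(y_j)|<\eta\Big)\ge n^{-\|u\|^2/2-o(1)}.$$
Moreover, $\sup_{W_R}|Z|\le(\sqrt{2\theta}+\eta)b$ w.h.p.

**Lemma 4 (Main clusters).** There is $R$ such that w.h.p. the following holds. DBSCAN returns $J$ distinct *main* clusters, one for each component of $L$, with diameters bounded below. Every other cluster has all its core-points in $W_R$.

We call the other clusters *false*. There are $F$ of them. The next lemma says that every profile of small enough norm occurs many times along the boundary.

**Lemma 5 (Occurrence of profiles).** Suppose $\alpha<\infty$. Fix a profile $u$ with $\|u\|^2<2\theta$, an offset $\ell\in\mathbb R$, and $\eta>0$. W.h.p. there are at least $n^{\theta-\|u\|^2/2-\eta}$ points $x\in M$, pairwise at least $12\varepsilon$ apart, such that $|a\Psi(x)-\ell b|\le1$, $|\nabla\psi(x)|\le(1+\eta)\gamma$, and
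$$\big|Y(x[y])/b-(\ell+\alpha y_1+u(y))\big|\le\eta\qquad\text{for all }|y|\le4 .$$

## 4. The Cost of a False Cluster

Let $H=\{y\in\mathbb R^d:|y|\le1,\ y_1\ge0\}$. For a finite positive measure $\mu$ on $H$, put
$$p(\mu)=\int y_1\,d\mu(y),\qquad u_\mu=\int(K_0-K_y)\,d\mu(y).$$
For a probability measure,
$$\|u_\mu\|^2=2\int V\,d\mu-\iint V(y-y')\,d\mu(y)\,d\mu(y').$$
This is the energy distance (Székely and Rizzo, 2013) between $\mu$ and $\delta_0$ for the metric $V(y-y')$. The latter is a metric because it is proportional to the volume of $B(y,1)\triangle B(y',1)$.

**Definition 1.** $\kappa_d=\sup p(\mu)/\|u_\mu\|$, over probability measures $\mu$ on $H$ with $p(\mu)>0$.

Since $\langle u,u_\mu\rangle=\int(u(0)-u(y))\,d\mu(y)$, Cauchy–Schwarz gives, for $u\in\mathcal H$,
$$u(0)-u(y)\ge y_1\ \text{ on }H\quad\Longrightarrow\quad\kappa_d\le\|u\|.\tag{3}$$
The function $V$ is radial, and we also write $V(r)$ for its value at radius $r$. On $[0,2]$ it is increasing and concave, because $V'(r)=(v_{d-1}/v_d)(1-r^2/4)^{(d-1)/2}$. So $u=K_0/V(1)$ satisfies the hypothesis of (3), and $\kappa_d$ is finite.

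Both $p(\mu)$ and $\|u_\mu\|$ are weakly continuous in $\mu$. The supremum may therefore be restricted to measures with finite support in the interior of $H$.

The definition involves only the uphill half of the ball. The next lemma shows that isolating a cluster from all sides costs no more.

**Lemma 6 (Isolation).** For $\alpha\in[0,\infty)$ and $\eta\in(0,1)$ there are $r\in(0,\eta)$ and a profile $u$ such that
$$\|u\|\le\alpha\kappa_d+\eta,\qquad u(0)>\max_{r\le|y|\le1+3r}\big(u(y)+\alpha y_1\big).$$

*Proof.* Let $\Lambda(\nu)=p(\nu)-\|u_\nu\|^2/2$ for finite positive measures $\nu$ on $H$. Optimizing over the total mass shows that $\sup\Lambda=\kappa_d^2/2$. It also gives finitely supported $\nu_i$ with $\Lambda(\nu_i)\to\kappa_d^2/2$ and $\|u_{\nu_i}\|\to\kappa_d$. Along a subsequence, $u_{\nu_i}$ converges weakly, and hence pointwise, to some $u_*$. This limit lies in the closed span of $\{K_y:y\in H\}$, and $\|u_*\|\le\kappa_d$.

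For $y\in H$ and $s>0$,
$$\kappa_d^2/2\ge\Lambda(\nu_i+s\delta_y)=\Lambda(\nu_i)+s\big(y_1-u_{\nu_i}(0)+u_{\nu_i}(y)\big)-s^2V(y).$$
Letting $i\to\infty$ and then $s\to0$ gives $u_*(0)-u_*(y)\ge y_1$ on $H$. For any $y\in\mathbb R^d$, the triangle inequality for $V$ gives
$$u_{\nu_i}(0)-u_{\nu_i}(y)=\int\big(V(y)+V(y')-V(y-y')\big)\,d\nu_i(y')\ge0 .$$
So $u_*(0)-u_*(y)\ge y_1$ also holds when $y_1\le0$, and thus on the whole unit ball.

Put $\tilde u=\alpha u_*+(\eta/2)K_0$. Then $\tilde u(0)>\tilde u(y)+\alpha y_1$ for $0<|y|\le1$. By continuity this extends to $0<|y|\le1+3r$ for some $r\in(0,\eta)$. On the compact annulus $r\le|y|\le1+3r$ it holds with a positive margin. Any profile sufficiently close to $\tilde u$ in $\mathcal H$ now has the required properties. ∎

**Proposition 1 (Value of the constant).** We have $2^{-1/2}\le\kappa_d\le1/V(1)$, and $\kappa_d\to1$ as $d\to\infty$. For $d=2$, let $\varphi_0=0.5811\ldots$ be the root in $(0,\pi/2)$ of
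$$\varphi_0+q=\frac{2\pi}3+\sqrt3,\qquad\text{where } q=\sqrt2\cot(\varphi_0/\sqrt2).$$
Then
$$\kappa_2=\Big(\pi\,\frac{q\sin\varphi_0-\cos\varphi_0}{q\cos\varphi_0+\sin\varphi_0}\Big)^{1/2}=0.9545\ldots$$

The proof is in Appendix B.

## 5. Counting False Clusters

**Theorem 1.** Under Assumptions 1 and 2,
$$\frac{\log(1+F)}{\log n}\longrightarrow\Big(\theta-\frac{\kappa_d^2\alpha^2}{2}\Big)_+\quad\text{in probability}.$$
If $\kappa_d^2\alpha^2>2\theta$, then w.h.p. DBSCAN returns exactly $J$ clusters, one for each component of $L$.

*Proof.* **Upper bound.** Fix a probability measure $\mu=\sum_j\mu_j\delta_{y_j}$ with finite support in the interior of $H$. Let $\eta>0$ be small depending on $\mu$. Take $R$ from Lemma 4 and an $\eta\varepsilon$-net $\mathcal N\subset W_R$ of size at most $n^{\theta+o(1)}$. We work on the events of Lemmas 2 and 4. The constants $c_1,c_2$ below do not depend on $\eta$.

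Given a false cluster, let $z$ be a core-point of it with the largest value of $\Psi$. Choose $x\in\mathcal N$ within $\eta\varepsilon$ of $z$. Different clusters give different $x$, since their core-points are more than $\varepsilon$ apart.

For each $j$, choose a sample $z_j$ within $\eta\varepsilon$ of $x[y_j]$. By (1), and since $|\nabla\psi|\ge\gamma-o(1)$ on $W_R$,
$$|z_j-z|\le(|y_j|+2\eta)\varepsilon\le\varepsilon,\qquad \Psi(z_j)-\Psi(z)\ge (y_j)_1-c_1\eta>0 .$$
If $z_j$ were a core-point, it would belong to the cluster of $z$, contrary to the choice of $z$. Thus $Y(z_j)<0\le Y(z)$, and Lemma 1 gives
$$Z(z)-Z(z_j)\ge a\big((y_j)_1-c_1\eta\big)-o(a+b).$$

If $\alpha=\infty$, this contradicts $|Z|\le c_0b$, so $F=0$. Otherwise, average over $j$ and apply parts 1 and 3 of Lemma 2 to get
$$Z'(x)-\sum_j\mu_jZ'(x[y_j])\ge\big(\alpha p(\mu)-c_2\sqrt\eta\big)b .\tag{4}$$
So $F$ is at most the number of $x\in\mathcal N$ that satisfy (4). By Lemma 3, this number has expectation at most
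$$n^{\theta-(\alpha p(\mu)-c_2\sqrt\eta)_+^2/(2\|u_\mu\|^2)+o(1)} .$$
Choosing $\mu$ and then $\eta$ brings the exponent arbitrarily close to $\theta-\kappa_d^2\alpha^2/2$. Markov's inequality gives the upper bound. It also gives $F=0$ w.h.p. when this exponent is negative.

**Lower bound.** We may assume $\kappa_d^2\alpha^2<2\theta$. Take $u$ and $r$ from Lemma 6, with $\eta$ so small that $\|u\|^2<2\theta$. Choose $\ell$ so that $\ell+\alpha y_1+u(y)$ is positive at $y=0$ and negative on the annulus $r\le|y|\le1+3r$.

Apply Lemma 5 with a sufficiently small tolerance. For some fixed $r'\in(0,r)$, we obtain at least $n^{\theta-(\alpha\kappa_d+\eta)^2/2-\eta}$ separated points $x$ such that
$$Y(x[y])>0\ \text{ for }|y|\le r',\qquad Y(x[y])<0\ \text{ for }r\le|y|\le1+3r.$$
By Lemma 2, the first region contains a sample, which is a core-point. The second region contains no core-point, and it is too wide for an edge of $G(k,\varepsilon)$ to cross.

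Each such $x$ therefore yields a cluster whose core-points all lie within $r\varepsilon$ of $x$. These clusters are distinct, and they are too small to be main clusters. Letting $\eta\to0$ finishes the proof. ∎

In case (R), define
$$k_*=(n\lambda v_d)^{\frac2{d+2}}\left(\frac{2(d-1)}{d+2}\cdot\frac{\lambda^2\log n}{\kappa_d^2\gamma^2}\right)^{\frac d{d+2}} .$$

**Corollary 1 (Sharp threshold).** Assume case (R).

1. If $\liminf k/k_*>1$, then w.h.p. there are no false clusters.
2. If $k/k_*\to c\in(0,1)$, then $F=n^{\frac{d-1}{d+2}(1-c^{1+2/d})+o_P(1)}$.
3. If $k/k_*\to0$, then $F=n^{1+o_P(1)}k^{-3/2}$.

*Proof.* Substituting $\varepsilon^d\sim k/(n\lambda v_d)$ gives
$$\frac{\kappa_d^2a^2}{2}\sim\frac{d-1}{d+2}\,(k/k_*)^{1+2/d}\log n .\tag{5}$$
We have $\theta=(d-1)/(d+2)$ when $k\asymp k_*$, and $\theta$ is no larger when $k\ge k_*$. When $k/k_*\to0$, we have $\alpha=0$ and $m=n^{o(1)}\varepsilon^{1-d}/a=n^{1+o(1)}k^{-3/2}$. Apply Theorem 1 along subsequences. ∎

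Jiang (2017) takes $\lambda_n=\lambda(1-c_\delta\log n/\sqrt k)$, where $c_\delta>0$ depends on $d$ and on a confidence parameter that we hold fixed. With $\beta'=\min\{1,\beta\}$, his range of $k$ is
$$(\log n)^2\lesssim k\lesssim(\log n)^{2d/(d+2)}n^{2\beta'/(2\beta'+d)}.$$

**Corollary 2.** Use this tuning, with $k/(\log n)^2\to\infty$.

1. If $f$ is as in (R) and $k$ has the largest order in the range, then w.h.p. there are no false clusters.
2. If $f$ is as in (B) with $\beta>1$, then throughout the range
$$F=n^{1+o_P(1)}k^{-1-1/(2\beta)}\ge n^{\frac{d-1/\beta}{d+2}-o_P(1)} .$$

*Proof.* In the first case $k/k_*\to\infty$. In the second, $t_n\asymp(\log n/\sqrt k)^{1/\beta}$, and both $\varepsilon/t_n$ and $k\varepsilon^4$ are polynomially small. So the parameter conditions in (B) hold. Also $a\asymp(\varepsilon/t_n)\log n\to0$, which gives $\alpha=0$ and $m\asymp nt_n/(k\log n)$. ∎

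For these densities with $\beta>1$, pruning is therefore necessary everywhere in that range.

## 6. Hausdorff Error and Optimal Tuning

We now ask on which side of the threshold the most accurate choice of minPts falls. Let $\widehat L$ be the union of all clusters. Merging clusters does not change this set. Put
$$w=\frac{\sqrt{2\log m}}{g\sqrt k}=\frac{\varepsilon\sqrt{2\log m}}{a}.$$
The transition in Theorem 1 occurs at $w/\varepsilon=\kappa_d$. The next proof reduces the Hausdorff error to a supremum of the noise along the boundary, as Chen et al. (2017) do for smooth kernels.

**Theorem 2.** In case (R) with $\lambda_n=\lambda$,
$$d_{\rm Haus}(L,\widehat L)=(1+o_P(1))(\varepsilon+w).$$

*Proof.* Put $E=\varepsilon+w$ and fix a small $\eta>0$. Since $\alpha=\infty$ or $\theta>0$, we have $aE/\varepsilon\asymp a+b$. On $W_R$,
$$\operatorname{dist}(x,\Gamma)=(1+o(1))\,\varepsilon|\Psi(x)|\,\gamma/|\nabla\psi(x)|.\tag{6}$$
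By Lemmas 1–3, w.h.p. a sample farther than $w+\eta E$ from $\Gamma$ is a core-point if and only if it lies in $L$. Thus $\widehat L$ lies within $(1+\eta)E$ of $L$. Also, every point of $L$ is within $w+O(\eta)E$ of a core-point: move along the inward normal if necessary, and apply part 2 of Lemma 2. This proves the upper bound.

For the lower bound we first find a core-point whose signed distance from $\Gamma$, counted positive outside $L$, is at least $w-O(\eta)E$. If $\alpha=\infty$, then $w=o(\varepsilon)$ and the previous paragraph provides one.

If $\alpha<\infty$, put $\tau=\sqrt{2\theta}-\eta$. Apply Lemma 5 with $u=\tau K_0$, offset $\ell=-\tau+\eta$ and tolerance $\eta/2$. Then $Y>0$ on a ball around some $x$ whose radius is a fixed multiple of $\varepsilon$. Lemma 2 and (6) give the required core-point.

From this core-point, move a distance $(1-\eta)\varepsilon$ along the outward normal and take a sample within $\eta\varepsilon$. That sample belongs to $\widehat L$, and its distance from $L$ is at least $(1-O(\eta))E$. ∎

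**Corollary 3.** In case (R) with $\lambda_n=\lambda$, the Hausdorff error is asymptotically smallest exactly when
$$k/k_*\to(d\kappa_d/2)^{2d/(d+2)} .$$
For this choice, w.h.p. there are no false clusters if $d\ge3$. If $d=2$, then $F=n^{(1-\kappa_2^2)/4+o_P(1)}$, and the exponent is positive.

*Proof.* Let $\varepsilon_*$ be the radius at $k=k_*$. If $k/k_*\to c\in(0,\infty)$, then (5) gives
$$\varepsilon+w\sim\varepsilon_*\big(c^{1/d}+\kappa_dc^{-1/2}\big).$$
If $k/k_*$ tends to $0$ or $\infty$, then $(\varepsilon+w)/\varepsilon_*\to\infty$. The unique minimizer is $c=(d\kappa_d/2)^{2d/(d+2)}$. By Proposition 1, $d\kappa_d/2\ge3/(2\sqrt2)>1$ for $d\ge3$, whereas $c=\kappa_2<1$ for $d=2$. Apply Corollary 1. ∎

**Remark 1.** The case $d=2$ is close to critical, with exponent about $0.022$. Raising minPts by $5\%$ removes the false clusters and increases the asymptotic error by about $0.03\%$. So at a regular level, a single run can give the right number of clusters and nearly the smallest error in Theorem 2, in every dimension $d\ge2$.

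## 7. Removal of False Clusters

Well below the threshold a second run is needed, and we ask how far its level must drop. Let $\tilde\varepsilon$ be the radius for the level $\lambda_n(1-s/\sqrt k)$, where $0<s=o(\sqrt k)$. Following Jiang (2017, Algorithm 1), merge clusters whose core-points lie in the same component of $G(k,\tilde\varepsilon)$. Let $\widetilde F$ be the resulting number of clusters minus $J$.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold and $\alpha=0$.

1. If $\liminf s/\sqrt{2\log m}>2$, then $\widetilde F=0$ w.h.p.
2. If $\limsup s/\sqrt{2\log m}<1$, then $\widetilde F\ge n^c$ w.h.p. for some $c>0$.

*Proof.* By inequality (8) in the appendix, the vertices of $G(k,\tilde\varepsilon)$ have density at least $\lambda-o(1)$. They are therefore within $o(1)$ of $L$, and distinct main clusters are not merged.

Since $\widetilde F$ is nonincreasing in $s$, we may assume $s=O(b)$. For $x\in W_R$, the shell $B(x,\tilde\varepsilon)\setminus B(x,\varepsilon)$ has expected count $s\sqrt k+o(b\sqrt k)$. By (8), its actual count has the same form, uniformly in $x$. So w.h.p. the normalized count of the second run satisfies
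$$\widetilde Y=Y+s+o(b)\quad\text{on each fixed }W_R.\tag{7}$$

For part 1, put $\zeta=\sqrt{2\theta}\,b$ and take $s=(2+\eta)\zeta$ with $\eta>0$ small. By Lemmas 1–3, all core-points of the first run lie in $U=\{a\Psi\ge-(1+\eta/4)\zeta\}$. By the same lemmas and (7), every sample with $a\Psi\ge-(1+\eta/2)\zeta$ is a core-point of the second run. As $a=o(b)$, this includes all samples within $\varepsilon$ of $U$. The set $U$ has $J$ components, and the path argument in the proof of Lemma 4 connects the samples in each of them. Hence $\widetilde F=0$.

For part 2, take $s=\sigma b$ with $\sigma<\sqrt{2\theta}$. Choose $\tau\in(\sigma,\sqrt{2\theta})$ and $\ell\in(-\tau,-\sigma)$, and apply Lemma 5 with $u=\tau K_0$ and a small tolerance. This gives polynomially many separated points $x$. Since $\ell+\tau>0$, each has a core-point of the first run next to it. Since $u$ vanishes for $|y|\ge2$ and $\ell+\sigma<0$, (7) gives $\widetilde Y(x[y])<0$ for $2\le|y|\le4$. Edges of length $\tilde\varepsilon\sim\varepsilon$ cannot cross this annulus, so a false cluster survives inside it. ∎

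**Remark 2.** Jiang's choice corresponds to $s\asymp k^{1/6}\log n$. Since $m\le n$ eventually, $s=3\sqrt{\log n}$ already suffices in this regime. Gaps of this order are known to suffice for cluster trees (Kpotufe and von Luxburg, 2011; Chaudhuri et al., 2014). Part 2 shows that the order cannot be reduced for DBSCAN.

## 8. Full Dimensional Setting

All the results hold with $d=D\ge2$ for a compactly supported continuous density on $\mathbb R^D$ that satisfies Assumption 2. To see this, place a large ball containing the support inside a flat piece of a smooth closed hypersurface of $\mathbb R^{D+1}$. Extend $f$ by zero and $\psi$ by negative values. Distances between samples are unchanged, and so is the output of DBSCAN.

## 9. Conclusion

The false clusters of DBSCAN undergo a sharp transition. We located it with its exact constant and found the exponent of their number below it. At a regular level, the transition occurs at the same order of minPts as the smallest Hausdorff error, and the dimension decides which comes first.

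The results are asymptotic and concern smooth boundaries. We do not have a closed form for $\kappa_d$ when $d\ge3$, and Theorem 3 determines the critical pruning gap only up to a factor of two.

## Appendix A. Proofs of the Supporting Bounds

*Proof of Lemma 1.* Put $\Phi=\sqrt k(f/\lambda_n-1)$. Since $\operatorname{vol}(M\cap B(x,\varepsilon))=v_d\varepsilon^d(1+O(\varepsilon^2))$, the drift $\Delta(x)$ equals the average of $\Phi$ over this ball plus $O(\sqrt k\varepsilon^2)$. The error is $O(\varepsilon a)$ in case (R) and $O(1)$ in case (B), so it is $o(a+b)$.

On every $W_R$ we have $\Phi=(1+o(1))a\Psi$. In case (R) this is immediate. In case (B),
$$|\psi+t_n|\le R\gamma\big(\varepsilon+b/(g\sqrt k)\big)=o(t_n)$$
on $W_R$, so $f-\lambda_n=t_n^\beta-|\psi|^\beta=(1+o(1))\beta t_n^{\beta-1}(\psi+t_n)$.

The function $\Psi$ varies by at most a constant $c_3$ on any $\varepsilon$-ball. A ball centered in $W_R$ therefore lies in $W_{R+c_3}$. By (1) and symmetry, the average of $\Psi$ over it is $\Psi(x)+o(1)$. This proves the first claim.

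For the second, let $x\notin W_R$ with $\Psi(x)>0$. Its ball lies in $\{a\Psi\ge(R-c_3)(a+b)\}$. For large $n$, the minimum of $f$ on this set is attained on its boundary. In case (R), this is because $f$ increases with $\psi$ near $\Gamma$ and is bounded away from $\lambda$ elsewhere. In case (B), $f$ increases with $\psi$ just outside $L$ and is at least $\lambda$ on $L$. Hence $\Phi\ge(R-c_3-o(1))(a+b)$ on the ball.

The case $\Psi(x)<0$ is the same, using that $f$ is bounded away from $\lambda$ outside any neighborhood of $L$. Take $R>2c_3$. ∎

*Proof of Lemma 2.* Let $P$ be the sampling distribution. Euclidean balls and differences of two balls form a class of finite VC dimension. The relative deviation inequalities for such classes (see Bousquet et al., 2004) give a constant $c_4$ with the following property. For an i.i.d. sample $S$ of size $j\le n$, with probability at least $1-1/n$, every set $A$ in the class satisfies
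$$\big||S\cap A|-jP(A)\big|\le c_4\Big(\sqrt{jP(A)\log n}+\log n\Big).\tag{8}$$

An $\varepsilon$-ball has $nP(A)=O(k)$. If $|x-x'|\le\eta\varepsilon$, then $A=B(x,\varepsilon)\setminus B(x',\varepsilon)$ lies in $B(x,\varepsilon)\setminus B(x,(1-\eta)\varepsilon)$, so $nP(A)=O(\eta k)$. Since $\log n=o(k)$, part 1 follows.

The $\eta\varepsilon$-balls centered in $\{f\ge\lambda/2\}$ have $nP(A)\gtrsim\eta^dk$, which is much larger than $\log n$. This gives part 2.

For part 3, extend $X$ to an infinite i.i.d. sequence. Let $X'$ be its first $n'$ terms, where $n'$ is an independent Poisson variable of mean $n$. The two samples differ in $O_P(\sqrt n)$ points. By (8), the largest number of these points in an $\varepsilon$-ball is $O_P(k/\sqrt n+\log n)=o_P(b\sqrt k)$. ∎

*Proof of Lemma 3.* Let $\Sigma=(K(y_i-y_j))_{i,j}$. It is positive definite, because distinct translates of the indicator of a ball are linearly independent. Take any sequence $x=x_n\in W_R$ and any vector $\xi$, and put $\chi=\sum_j\xi_j\mathbf 1_{B(x[y_j],\varepsilon)}$. By (2) and $b=o(\sqrt k)$,
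$$\log\mathbb E\,e^{b\sum_j\xi_jZ'(x[y_j])}=n\int_M\Big(e^{b\chi/\sqrt k}-1-\frac{b\chi}{\sqrt k}\Big)f=\frac{b^2}2\big(\xi^\top\Sigma\xi+o(1)\big).$$
By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), the vector $(Z'(x[y_j])/b)_j$ satisfies a large deviation principle with speed $\log n$ and rate $z^\top\Sigma^{-1}z/2$.

The minimum of the rate on $\{t^\top z\ge r\}$ is $r^2/(2\|u\|^2)$. Its value at $z=\Sigma t=(u(y_j))_j$ is $\|u\|^2/2$. This gives both bounds, and they are uniform because the sequence $x_n$ was arbitrary.

For the last claim, apply the upper bound with $u=\pm K_0$ on a fine net of $W_R$, which has at most $n^{\theta+o(1)}$ points. Then use parts 1 and 3 of Lemma 2. ∎

*Proof of Lemma 4.* By Lemmas 1 and 2, there is $R_1$ such that w.h.p. $Y$ has the sign of $\Psi$ outside $W_{R_1}$. Put $R=R_1+c_3+1$ and $U^\pm=\{a\Psi\ge\pm R(a+b)\}$. All core-points lie in $U^-$, and all samples within $\varepsilon$ of $U^+$ are core-points.

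Both sets are superlevel sets of $\psi$ at levels tending to the regular value $0$. For large $n$ each therefore has $J$ components, which converge to those of $L$. Each component of $U^+$ contains a fixed open subset of $M$, and distinct components of $U^-$ stay a fixed distance apart.

Join two samples in one component of $U^+$ by a path in $U^+$. Mark points along it with steps at most $\varepsilon/2$, and replace each intermediate point by a sample within $\varepsilon/4$. This gives a path in $G(k,\varepsilon)$. So each component of $U^+$ determines one cluster, and these $J$ clusters are distinct. The core-points of any other cluster lie in $U^-\setminus U^+\subset W_R$. ∎

*Proof of Lemma 5.* Fix a small $\eta'>0$. Choose a point of $\Gamma$ where $|\nabla\psi|=\gamma$. Take a neighborhood of it on which $\psi$ is one of the coordinates of a chart and $\big||\nabla\psi|/\gamma-1\big|\le\eta'$. In this neighborhood, $\{|a\Psi-\ell b|\le1\}$ is a layer of thickness of order $\varepsilon/a$ around a hypersurface of area bounded below. It therefore contains a $12\varepsilon$-separated set of size at least a constant times $\varepsilon^{1-d}\max\{1,1/a\}\asymp m$.

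By adding terms with zero coefficients, assume that the centers $y_j$ of $u$ form an $\eta'$-net of $B(0,4)$. For each $x$ in the separated set, consider the event
$$\max_j|Z'(x[y_j])/b-u(y_j)|<\eta' .$$
It depends only on $X'\cap B(x,5\varepsilon)$, so these events are independent. By Lemma 3 and Chebyshev's inequality, w.h.p. at least $n^{\theta-\|u\|^2/2-\eta}$ of them occur.

The function $u$ is Lipschitz. So at each such $x$, Lemma 2 gives $Z(x[y])/b=u(y)+O(\sqrt{\eta'})$ for $|y|\le4$. Lemma 1 and (1) give $\Delta(x[y])/b=\ell+\alpha y_1+O(\eta')+o(1)$. Take $\eta'$ small enough. ∎

## Appendix B. Proof of Proposition 1

**General $d$.** The upper bound was shown after (3). For the lower bound take $\mu=\delta_{e_1}$, for which $\|u_\mu\|^2=2V(1)\le2$.

For $|y|\le2$, the intersection $B(0,1)\cap B(y,1)$ lies in a ball of radius $(1-|y|^2/4)^{1/2}$. Thus $K(y)\le(1-|y|^2/4)^{d/2}$, and $V(1)\to1$ as $d\to\infty$. Fix $c\in(0,1)$ and let $\mu$ be uniform on $\{|y|=1,\ y_1=c\}$. The distance between two independent draws from $\mu$ tends in probability to $\sqrt{2(1-c^2)}>0$, so $\|u_\mu\|\to1$. Hence $\liminf\kappa_d\ge c$, and $\kappa_d\to1$.

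**The optimal measure for $d=2$.** In the plane,
$$V'(r)=\frac{\sqrt{4-r^2}}\pi,\qquad V\big(2\sin\tfrac\varphi2\big)=\frac{\varphi+\sin\varphi}\pi\quad(0\le\varphi\le\pi).$$
The equation for $\varphi_0$ reads $\varphi_0+q=2\pi V(1)$. Its left side is decreasing, and the root lies in $(0.58,0.582)$.

Let $S$ have density $\omega$ proportional to $\cos(s/\sqrt2)$ on $[-\varphi_0,\varphi_0]$. Let $\mu$ be the law of $e(S)$, where $e(\varphi)=(\cos\varphi,\sin\varphi)$. Integration gives $p:=p(\mu)=q\sin\varphi_0-\cos\varphi_0$. Put
$$A=\frac{q\cos\varphi_0+\sin\varphi_0}\pi\in(1.03,1.04),$$
$$h(y)=u_\mu(0)-u_\mu(y)=V(|y|)+V(1)-\mathbb EV(|y-e(S)|).$$
We will show that
$$h(y)\ge Ay_1\ \text{ on }H,\quad\text{with equality on the support of }\mu.\tag{9}$$
Then $\|u_\mu\|^2=\int h\,d\mu=Ap$. Definition 1 gives $\kappa_2\ge\sqrt{p/A}$, and (3) applied to $u_\mu/A$ gives the reverse inequality. This is the stated formula.

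By symmetry it suffices to prove (9) for $y=re(\varphi)$ with $0\le r\le1$ and $0\le\varphi\le\pi/2$.

**Case 1: $r=1$.** We have $\pi h(e(\varphi))=\varphi_0+q-T(\varphi)$, where
$$T(\varphi)=\mathbb E|\varphi-S|+\mathbb E\sin|\varphi-S|.$$
Call the two terms $T_1$ and $T_2$. They are even and $C^1$. On $(-\varphi_0,\varphi_0)$ they satisfy $T_1''=2\omega$ and $T_2''+T_2=2\omega$. Since $\omega''=-\omega/2$, it follows that $T_1+4\omega$ is constant there and $T_2-4\omega$ is a multiple of $\cos\varphi$. So $T$ is a constant plus a multiple of $\cos\varphi$ on this interval.

For $\varphi\ge\varphi_0$ we have $T=\varphi+p\sin\varphi$. Matching values and derivatives at $\varphi_0$ gives $T=\varphi_0+q-\pi A\cos\varphi$ on $[-\varphi_0,\varphi_0]$. This is the equality in (9).

For $\varphi=\varphi_0+x$ with $0\le x\le\pi/2-\varphi_0<1$, substitution gives
$$\pi\big(h(e(\varphi))-A\cos\varphi\big)=q(1-\cos x)-(x-\sin x)\ge(q-x)(1-\cos x)\ge0 .$$

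For the remaining cases put $\rho=|e(\varphi)-e(S)|$ and $\bar\rho=1-r+r\rho$. Since $|y-e(S)|^2=(1-r)^2+r\rho^2$,
$$\bar\rho^2-|y-e(S)|^2=r(1-r)\rho(2-\rho)\ge0 .\tag{10}$$

**Case 2: $r<1$ and $\varphi\ge0.9$.** Put $\sigma=\sin(\varphi/2)>0.4$. Then $\mathbb E\rho=2\sigma\,\mathbb E\cos(S/2)\le2\sigma$. By (10) and concavity,
$$V(|y-e(S)|)\le V(\bar\rho)\le V(1)+V'(1)r(\rho-1),\qquad V(r)\ge rV(1).$$
Therefore
$$h(y)\ge r\big(V(1)+V'(1)(1-2\sigma)\big)\ge r(1.16-1.11\sigma)\ge1.04\,r(1-2\sigma^2)\ge Ay_1 .$$
The third inequality is $2.08\sigma^2-1.11\sigma+0.12\ge0$, which holds for $\sigma\ge0.4$.

**Case 3: $r<1$ and $\varphi<0.9$.** Here $\rho\le\sqrt2$, because $0.9+\varphi_0<\pi/2$. By Case 1 it suffices to show $h(y)\ge rh(e(\varphi))$. Using $V(r)\ge rV(1)$,
$$h(y)-rh(e(\varphi))\ge\mathbb E\big[(1-r)V(1)+rV(\rho)-V(\bar\rho)\big]+\mathbb E\big[V(\bar\rho)-V(|y-e(S)|)\big].$$
Let $\rho_1=\max\{1,\rho\}$. By Taylor's theorem and (10), the two brackets are respectively at least
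$$-\tfrac12r(1-r)(1-\rho)^2|V''(\rho_1)|\qquad\text{and}\qquad V'(\rho_1)\,\frac{r(1-r)\rho(2-\rho)}{2\rho_1}.$$
Their sum is thus at least $\frac2\pi r(1-r)Q(\rho)$, where
$$Q(\rho)=\begin{cases}\dfrac{\sqrt3}4-\dfrac{(1-\rho)^2}{\sqrt3},&0\le\rho\le1,\\[2mm] \dfrac14-\dfrac{(1-\rho)^2}2,&1<\rho\le\sqrt2 .\end{cases}$$
On $[0,1]$, $Q$ is concave and increasing, with $Q(0)>-0.15$ and $Q(0.3)>0.15$. On $(1,\sqrt2]$ it exceeds $0.16$. Hence $Q(\rho)\ge\min\{\rho,0.3\}-0.15$.

Finally, $\omega\le0.89$, so $\mathbb P(\rho\le t)\le3.56\arcsin(t/2)\le2t$ for $t\le0.3$. It follows that
$$\mathbb EQ(\rho)\ge\int_0^{0.3}(1-2t)\,dt-0.15=0.06>0 .$$
This proves (9). ∎
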